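# A Short Proof of Learnability for Simple K-star Categorial Dependency Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Béchet and Foret (2016) showed that the algorithm $\mathbf{TGE}^{(K)}$ incrementally learns the projective simple K-star Categorial Dependency Grammars from dependency structures. We give a direct proof, which consists in cutting a lexical type at the ends of the long runs of dependencies that it produces. The same step proves the theorem for the larger class of K-star revealing grammars. The number of types per word is unrestricted, and the proof yields an explicit bound on the number of changes of hypothesis.

**Keywords:** Grammatical inference, Categorial dependency grammar, Iterated dependencies, Identification in the limit.

## 1. Introduction

This paper concerns the identification of a Categorial Dependency Grammar (CDG, Dekhtyar et al., 2015) from the dependency structures (DS) that it generates. A CDG type may have an iterated argument $d^*$, which accepts any number of subordinates labelled $d$. An example shows only finitely many of them, so a learner must decide when to introduce iteration. The algorithm $\mathbf{TGE}^{(K)}$ does so when it sees $K$ equal dependencies in a row.

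Béchet et al. (2010) found a semantic condition, called *K-star revealing*, under which this decision is safe. Béchet and Foret (2016) gave a syntactic condition, called *simple K-star*, and proved that the grammars satisfying it are incrementally learned (their Corollary 15). Their proof has two stages:

- The first treats K-star revealing grammars (their Theorem 13). It uses a generalization order, repetition blocks, patterns and superposition, and it argues twice from the minimality of a type in a completed lexicon.
- The second shows that simple K-star grammars are K-star revealing (their Theorem 14). It checks that every completion step preserves both simplicity and the generated structures.

This is the simplest earlier proof known to us. A later journal article (Béchet and Foret, 2024) returns to the subject, but we have seen only its abstract.

We replace both stages by one factorization, Lemma 11, which applies to whichever type was used in the derivation. No patterns or minimal types are needed, and the simple K-star case does not involve the completed lexicon at all. The proof uses no external result.

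From Béchet and Foret (2016) we keep the definitions, the splitting of the dependencies of a word into runs, and the plan of checking that the learner is monotonic, expansive, faithful and eventually constant. Lemma 6 is implicit in their work. Grouping equal letters into blocks is also used by Fernau (2005) to infer regular expressions, and convergence by accumulating features from a finite set is the principle of string extension learning (Heinz, 2010).

Section 2 fixes the notation. Sections 3 and 4 describe the simple K-star grammars and the algorithm. Section 5 proves the learning theorem for both classes, and Section 6 deduces the inclusion between them. Appendix A treats the additional requirement that all hypotheses belong to the class being learned.

## 2. Background

### 2.1. Categorial Dependency Grammars

As in Béchet and Foret (2016), all grammars are projective. An *argument* is either a *plain* dependency name $d$ or an *iterated* one $d^*$. We write the type $[l_m\backslash\cdots\backslash l_1\backslash h/r_1/\cdots/r_n]$ as the string
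$$l_m\cdots l_1\,\underline h\,r_1\cdots r_n .$$
Its letters are the arguments $l_i,r_j$ and the *head* $\underline h$, where $h$ is a dependency name. The head counts as a letter different from every argument. A *factor* is a contiguous substring, and a *run* is a maximal nonempty factor made of equal letters.

**Definition 1 (CDG)** A CDG $G$ has finite sets of words and of dependency names, a distinguished name $S$, and a lexicon giving each word $w$ a finite set of types $\lambda_G(w)$. A sequence of types is reduced by the following rules and their mirror images, where two premises must be adjacent:
$$\mathbf L:\ \ \underline d,\ d\,t\ \vdash\ t\qquad\quad \mathbf I:\ \ \underline d,\ d^*t\ \vdash\ d^*t\qquad\quad \mathbf\Omega:\ \ d^*t\ \vdash\ t .$$
In $\mathbf L$ and $\mathbf I$, the result keeps the word position of the premise containing $t$. An arc labelled $d$ is drawn from that position to the position of $\underline d$, its *subordinate*. A derivation of $\underline S$ from types $t_1\in\lambda_G(w_1),\dots,t_n\in\lambda_G(w_n)$ thus builds a DS on the sentence $w_1\cdots w_n$. The set of all these DS is $\Delta(G)$.

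We read types as regular expressions.

**Definition 2 (Instances)** Let $s$ be a factor of a type. An *instance* of $s$ is obtained by replacing each occurrence of an iterated letter $x^*$ by some power $x^n$, $n\ge0$. The set of instances is $[\![s]\!]$, so that $[\![ss']\!]=[\![s]\!]\,[\![s']\!]$. For a word $w$, put
$$I_G(w)=\bigcup_{t\in\lambda_G(w)}[\![t]\!].$$

### 2.2. Learnability

We use identification in the limit (Gold, 1967).

**Definition 3 (Incremental learning)** A *training sequence* for $G$ is an enumeration $D_1,D_2,\dots$ of $\Delta(G)$, with repetitions allowed. Let $H_i$ be the CDG that an algorithm returns on $D_1,\dots,D_i$. The algorithm *learns* $G$ if, on every training sequence, $H_i$ is eventually equal to a fixed grammar $H$ with $\Delta(H)=\Delta(G)$. It does so *incrementally* if it is also:

1. *monotonic*: $\lambda_{H_i}(w)\subseteq\lambda_{H_{i+1}}(w)$ for all $i$ and $w$;
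2. *expansive*: $D_1,\dots,D_i\in\Delta(H_i)$ for all $i$;
3. *faithful*: $\Delta(H_i)\subseteq\Delta(G)$ for all $i$.

Condition 1 implies monotonicity for the order $\preceq_{cr}$ of Béchet and Foret (2016), since adding a type is one of the steps that generate that order.

## 3. Simple K-star Grammars

Fix an integer $K>1$. Call a string $s$ of arguments *$d$-long* if it has an instance $d^m$ with $m\ge K$. Equivalently:

$(\ast)$ every letter of $s$ is $d$ or is iterated, and $s$ contains $d^*$ or at least $K$ plain letters $d$.

**Definition 4 (Simple K-star)** A type is *simple K-star* if, for each name $d$, every factor made of letters $d$ and iterated letters has fewer than $K$ plain letters $d$, and has none if it contains $d^*$. A CDG is simple K-star if all its types are.

By $(\ast)$, the condition says exactly that, for each $d$, no $d$-long factor contains a plain $d$. Such a factor therefore consists of iterated letters, one of which is $d^*$. Hence
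$$[\![d^*]\!]\subseteq[\![s]\!]\quad\text{for every $d$-long factor $s$ of a simple K-star type.}\tag{1}$$

## 4. Inference Algorithm

**Definition 5 (Vicinity)** The *vicinity* of a word occurrence $w$ in a DS $D$ is
$$V(w,D)=l_1\cdots l_k\,\underline h\,r_m\cdots r_1 .$$
Here $h$ labels the arc entering $w$, with $h=S$ at the root. The name $l_j$ (resp. $r_j$) labels the arc from $w$ to its $j$-th nearest subordinate on the left (resp. right).

The next lemma restates the rules of the calculus in terms of vicinities.

**Lemma 6** *Let $D$ be generated by some CDG. For any CDG $G$, we have $D\in\Delta(G)$ if and only if $V(w,D)\in I_G(w)$ for every word occurrence $w$ of $D$.*

**Proof** In a derivation of $D$, the type at each position is reduced to its head, which is the label of the entering arc, or $S$ at the root. By adjacency, the subordinates on each side are attached from the nearest to the farthest, while the arguments are consumed from the outside inwards. A plain $d$ takes one subordinate labelled $d$, and $d^*$ takes any number. So the vicinity is an instance of the type used.

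Conversely, write each vicinity as an instance of a type of its word in $G$. This allots each subordinate to an argument. Draw the arcs in the order of any given derivation of $D$, using $\mathbf L$ or $\mathbf I$ according to the allotted argument. Apply $\mathbf\Omega$ whenever an outermost iterated argument has no allotted subordinate left. After each arc, the same positions remain as in the given derivation, so the next premises are adjacent. Each subordinate has received all its own subordinates before it is attached, so its type is then a bare head. Thus every step is legal, and the root ends as $\underline S$. ■

**Definition 7 (Algorithm)** For a type $v$ without iterated letters, let $\widehat v$ be obtained by replacing every run $d^m$ with $m\ge K$ by $d^*$. On input $D_1,\dots,D_i$, the algorithm $\mathbf{TGE}^{(K)}$ returns the grammar $H_i$ whose lexicon consists of the assignments
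$$w\mapsto\widehat{V(w,D_j)}\qquad(j\le i,\ \ w\text{ a word occurrence of }D_j).$$

For instance, if $K=2$ and $v=N\,A\,A\,A\,\underline S\,L$, then $\widehat v=N\,A^*\,\underline S\,L$. Note that $v\in[\![\widehat v]\!]$ always holds.

## 5. Learning Simple K-star and K-star Revealing Grammars

By $(\ast)$, Definitions 11 and 12 of Béchet and Foret (2016) take the following form.

**Definition 8 (K-star generalization)** The grammar $\mathcal C^K(G)$ is obtained by closing each set $\lambda_G(w)$ under this operation: from $\alpha s\beta$, where $s$ is $d$-long, add $\alpha d^*\beta$ and $\alpha\beta$. The closure is finite because types never get longer.

**Definition 9 (K-star revealing)** $G$ is *K-star revealing* if $\Delta(\mathcal C^K(G))=\Delta(G)$.

**Theorem 10** *If $G$ is simple K-star or K-star revealing, then $\mathbf{TGE}^{(K)}$ incrementally learns $G$ from DS. Its hypothesis changes at most*
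$$\sum_w\ \sum_{t\in\lambda_G(w)}(K+1)^{q(t)}$$
*times, where $q(t)$ is the number of occurrences of iterated letters in $t$.*

The theorem rests on the following lemma.

**Lemma 11** *Let $F$ be a simple K-star grammar, or a grammar of the form $\mathcal C^K(G)$. If $v\in I_F(w)$, then $[\![\widehat v]\!]\subseteq I_F(w)$.*

**Proof** Let $v$ be an instance of $t\in\lambda_F(w)$, and display its runs of length at least $K$:
$$v=u_0\,d_1^{m_1}\,u_1\cdots d_r^{m_r}\,u_r .$$
Each letter of $t$ produces a power of a single letter, and such a power cannot straddle an end of a run. So $t$ can be cut at the same places as $v$:
$$t=\alpha_0\,s_1\,\alpha_1\cdots s_r\,\alpha_r,\qquad u_j\in[\![\alpha_j]\!],\qquad d_j^{m_j}\in[\![s_j]\!].$$
(A letter producing the empty string at a cut may go on either side.) Each $s_j$ is $d_j$-long by definition. Every instance of $\widehat v=u_0\,d_1^*\,u_1\cdots d_r^*\,u_r$ is an instance of
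$$t'=\alpha_0\,d_1^*\,\alpha_1\cdots d_r^*\,\alpha_r .$$
If $F$ is simple K-star, then $[\![t']\!]\subseteq[\![t]\!]$ by (1). If $F=\mathcal C^K(G)$, then $t'\in\lambda_F(w)$ by Definition 8, applied $r$ times. In both cases $[\![t']\!]\subseteq I_F(w)$. ■

**Proof of Theorem 10** The algorithm is *monotonic* by construction. It is *expansive* by Lemma 6, because $v\in[\![\widehat v]\!]$.

To see that it is *faithful*, take $F=G$ if $G$ is simple K-star, and $F=\mathcal C^K(G)$ otherwise. Then $\Delta(F)=\Delta(G)$. By Lemma 6, every type of $w$ in $H_i$ is $\widehat v$ for some $v\in I_F(w)$. Lemma 11 gives $I_{H_i}(w)\subseteq I_F(w)$, and Lemma 6 gives $\Delta(H_i)\subseteq\Delta(F)$.

To see that it *stabilizes*, note that every type of $w$ in $H_i$ is likewise $\widehat v$ for an instance $v$ of some $t\in\lambda_G(w)$. This instance is specified by $q(t)$ exponents. Lowering an exponent greater than $K$ to $K$ only shortens a run whose length stays at least $K$, so it does not alter $\widehat v$. Hence $t$ gives rise to at most $(K+1)^{q(t)}$ types. Every change of hypothesis adds an assignment, which proves the bound.

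The final hypothesis $H$ satisfies $\Delta(H)\subseteq\Delta(G)$ by faithfulness, and it generates every $D_j$ by expansiveness. Thus $\Delta(H)=\Delta(G)$. ■

**Example 1** Let $K=2$, $t=N\,A^*B^*A^*\,\underline S\,L$ and $v=N\,A\,A\,A\,\underline S\,L$. The run $AAA$ may come partly from each $A^*$, with the unused $B^*$ between them. Such unused arguments are the reason that the earlier proof passes to a shortest suitable type of $\mathcal C^K(G)$. Lemma 11 just takes $s_1=A^*B^*A^*$.

## 6. Comparing the Two Classes

The inclusion between the two classes was not needed above. We recover it from a converse to Lemma 11.

**Lemma 12** *Let $F$ be as in Lemma 11 and let $H$ be any CDG. If $I_H(w)\subseteq I_F(w)$, then $I_{\mathcal C^K(H)}(w)\subseteq I_F(w)$.*

**Proof** It suffices to check one step of Definition 8. Suppose that $[\![\alpha s\beta]\!]\subseteq I_F(w)$ and $d^m\in[\![s]\!]$ with $m\ge K$. For $u\in[\![\alpha]\!]$ and $u'\in[\![\beta]\!]$, the string $v=u\,d^m u'$ belongs to $I_F(w)$. Its factor $d^m$ lies in a run that becomes $d^*$ in $\widehat v$. By Lemma 11, $u\,d^n u'\in[\![\widehat v]\!]\subseteq I_F(w)$ for all $n\ge0$. These strings include all instances of $\alpha d^*\beta$ and $\alpha\beta$. ■

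**Corollary 13** *If $G$ is simple K-star, then $G$ is K-star revealing.*

**Proof** Lemma 12 with $H=F=G$ gives $I_{\mathcal C^K(G)}(w)=I_G(w)$ for all $w$. Apply Lemma 6. ■

## 7. Conclusion

The correctness of $\mathbf{TGE}^{(K)}$ comes from one fact: a run of at least $K$ dependencies $d$ is produced by a $d$-long factor of a lexical type. In a simple K-star grammar that factor already accepts every power of $d$. In a K-star generalization it may be replaced by $d^*$. Stabilization needs neither assumption, since the algorithm does not distinguish exponents beyond $K$.

## Appendix A. Hypotheses within the Class

Definition 5 of Béchet and Foret (2016) also asks that every hypothesis belong to the class being learned. Their proofs do not address this clause, and $\mathbf{TGE}^{(K)}$ does not satisfy it. Take $K=2$ and the simple 2-star grammar
$$a\mapsto\underline A,\qquad b\mapsto\underline B,\qquad c\mapsto A^*B^*A^*\underline S .$$
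If the first example is the DS of $abbac$, then $H_1$ gives $c$ the single type $AB^*A\,\underline S$. The one-word sentence $c$ is generated by $\mathcal C^2(H_1)$ but not by $H_1$, so $H_1$ lies in neither class.

The theorem about $\mathbf{TGE}^{(K)}$ must therefore be read with Definition 3, which is the sense in which they prove it. The extra clause can be met by modifying the output.

**Proposition 14** *Each of the two classes is incrementally learned from DS by an algorithm whose hypotheses all belong to that class.*

**Proof** In each case we output a grammar $H_i'$ that depends only on $H_i$, grows with it, and satisfies $I_{H_i}(w)\subseteq I_{H'_i}(w)$. Monotonicity, expansiveness and stabilization are then inherited from Theorem 10. It remains to check membership in the class and faithfulness.

*K-star revealing target $G$.* Put $H_i'=\mathcal C^K(H_i)$. This grammar is K-star revealing because $\mathcal C^K$ is idempotent. With $F=\mathcal C^K(G)$, Lemmas 6 and 11 give $I_{H_i}(w)\subseteq I_F(w)$. Lemmas 12 and 6 then give $\Delta(H'_i)\subseteq\Delta(F)=\Delta(G)$.

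*Simple K-star target $G$.* In each type of $H_i$, repeat the following step as long as possible: take the leftmost plain letter, say $d$, that lies in a $d$-long factor, and change it to $d^*$. Each step removes a plain letter and loses no instance. The resulting grammar $H_i'$ is simple K-star by the remark after Definition 4.

Say that $t'$ *refines* $t$ if it is obtained by replacing each occurrence of an iterated letter $x^*$ in $t$ by a possibly empty string over $\{x,x^*\}$. This implies $[\![t']\!]\subseteq[\![t]\!]$. Each type $\widehat v$ of $w$ in $H_i$ refines some $t\in\lambda_G(w)$: in the proof of Lemma 11, $u_j$ refines $\alpha_j$ and $d_j^*$ refines $s_j$. By Lemma 6, it suffices to show that each step preserves the property of refining $t$.

Let $t'$ refine $t$, and let the chosen $d$ lie in the $d$-long factor $s'$ of $t'$. Let $s$ be the shortest factor of $t$ whose replacement covers $s'$. The non-iterated letters of $s$ are copied into $s'$, so they all equal $d$. If $s$ contains $d^*$, it is $d$-long. Otherwise $s'$ contains no $d^*$, so it has at least $K$ plain letters $d$, all copied from $s$, and again $s$ is $d$-long. Since $t$ is simple K-star, $s$ contains no plain $d$. The chosen $d$ therefore comes from a letter $d^*$ of $t$, and changing it to $d^*$ gives another refinement of $t$. ■
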